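# The Long-Run Utility of Auditing Random Range Queries

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider the standard online auditor for sum queries, which answers a query unless doing so would determine an individual value. How useful is this auditor after it has been running for a long time? We settle the question for independent, uniformly random one-dimensional range queries over a static database of about $n$ unbounded real values. The fraction of queries answered in the long run is of order $n^{-1/4}$, in probability. In contrast, an auditor that denies more queries at the start can answer half of them forever. For the same workload we find the limit law of the time to first denial, and the limiting probability of denial after any linear number of queries.

## 1. INTRODUCTION

A statistical database releases aggregates of a sensitive attribute while trying to hide the individual values. An online auditor does this without noise: each query is either answered exactly or denied. One of the most common aggregates is a sum over a range of a public attribute, for example

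```
SELECT sum(Salary)
FROM Employees
WHERE HireDate BETWEEN d1 AND d2
```

The standard auditor for sums [4, 7] is *greedy*. It denies a query only if the answer, together with earlier answers, would determine some individual value. Nabar, Marthi, Kenthapadi, Mishra and Motwani [10] began the study of its utility. For sums over uniformly random subsets, they proved that the expected time to first denial is linear in the size of the database. In their experiments nearly every query was denied soon afterwards. Range queries behaved better, but they gave no analysis of this case.

A greedy auditor eventually settles on a maximal safe collection of queries, and from then on it answers exactly those. Which collection it reaches depends on the order in which queries happened to arrive. For ranges, the best collection contains about half of all queries. We ask: *how good is the collection that the greedy auditor actually reaches?*

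Our model has $n-1$ real values in a fixed order. The values are unbounded and never updated, and each query is an independent, uniformly random range. Our results are as follows.

- In Section 3 we show that the long-run fraction of answered queries is of order $n^{-1/4}$, in probability. Greedy auditing thus loses a factor of order $n^{1/4}$. When the auditor has settled, the data still has $n^{1/4+o(1)}$ undetermined degrees of freedom.
- In Section 4 we show that the first denial comes after about $0.2018\,n$ queries on average, and we find its limit law. We also show that the probability of denial after $tn/2$ queries tends to $\theta(t)^2$, where $\theta(t)$ is the survival probability of a Poisson($t$) branching process.

The authors of [10] suggest that an auditor might gain by denying more than privacy requires. For uniformly random ranges, our result determines the order of that gain.

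Section 2 covers related work and preliminaries, and Section 5 lists open questions.

## 2. BACKGROUND

### 2.1 Related Work

The greedy sum auditor is due to Chin and Özsoyoğlu [4]. Its decisions do not depend on the data, so it is simulatable in the sense of [7]. The range experiment in [10] uses ranges of 50 to 100 records. We study uniformly random ranges of all lengths.

The largest safe collection of range queries has been studied under the name *usability* [2, 3], and the safety of even ranges is studied in [11]. The graph description of range queries and the optimal fraction $1/2$, both recalled below, belong to this line of work. These are extremal results, and they do not describe what an online auditor reaches.

The closest probabilistic work is by Logan, Molloy and Prałat [8]. They add random edges to a graph while keeping $k$ special vertices in different components, and they locate a phase transition near $k=n^{1/3}$. They also define the process for an arbitrary family of forbidden sets, and leave it unstudied. Our auditor is the case in which the forbidden pairs form a Hamilton path. No vertex is then special, and the number of final components is an outcome of the process instead of a parameter.

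From [8] we borrow the random labeling of the constraints, the coupling with the Erdős–Rényi graph, and the use of an urn for the last phase. We also use the switching method [9] and the classical first-moment argument for a gap in component sizes [1]. The main new step is the comparison argument of Section 3.2.

### 2.2 Preliminaries

**Classes and Conflicts:** Let $S_i=x_1+\dots+x_i$ for $i\in V=\{0,\dots,n-1\}$. A range query asks for $S_v-S_u$, so it is a pair $\{u,v\}\subset V$. The answered queries form a graph on $V$, whose components we call *classes*.

The difference $S_v-S_u$ is determined exactly when $u$ and $v$ are in the same class. Indeed, adding a constant to the prefix sums of a class not containing $0$ changes no answer. Call the pairs $\{i-1,i\}$ *path edges*. Then no value is disclosed exactly when no class contains a path edge.

Two classes *conflict* if a path edge joins them. The greedy auditor denies a query between conflicting classes. It answers every other query, merging the two classes if they differ. With probability one it reaches *final* classes that conflict pairwise. The long-run fraction of answered queries is therefore
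$$U=\sum_{A\text{ final}}\binom{|A|}{2}\Big/\binom n2 .$$

A class has at most $\lceil n/2\rceil$ vertices, so no safe collection contains more than a fraction $1/2+o(1)$ of the ranges. Answering exactly the ranges of even length attains this bound, and is simulatable.

*Example:* Take three values. If the auditor answers $x_1+x_2+x_3$ first, it must deny every other range, and $U=1/6$. If it answers $x_1+x_2$ first, it can also answer $x_2+x_3$, and $U=1/3$.

**The Random Workload:** We let each pair be queried at the times of an independent Poisson process of rate $1/n$. We also relabel $V$ at random, so that the path is a uniformly random ordering $\pi$ of $V$, independent of the queries. Neither change affects the law of $U$.

Let $\mathcal F_t$ record the queries and decisions up to time $t$, but not $\pi$. Let $M_t$ be the size of the largest class. We write $a,b$ for the sizes of classes $A,B$.

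**Parameters:** Fix $0<\gamma\le0.001$ and $\eta>0$. Put $\omega=n^{-1/4}$, $K=n^{1/4}$, and
$$t_0=1-\omega,\qquad t_1=1+\omega n^{\gamma},\qquad t_2=1+\omega n^{0.01},\qquad t_3=\log^2n,$$
$$\varepsilon=\varepsilon(t)=\min\{1,\max\{\omega,t-1\}\},\qquad \tau=\varepsilon/\omega .$$
The positive constants $c,C$ may depend on $\gamma$ and $\eta$, while the constant in $O(\eta)$ is absolute. We take $n$ large and ignore rounding. "Whp" means with probability tending to 1.

**Random Graph Estimates:** Let $G_t$ be the graph of all pairs queried by time $t$, answered or not. It is distributed as $G(n,1-e^{-t/n})$, and every class lies inside one of its components. Let $\Gamma_t(v)$ be the size of the component of $v$, and let $N_k(t)$ count the vertices with $\Gamma_t(v)\ge k$.

The variable $\Gamma_t(v)$ is stochastically dominated by the total size of a Poisson($t$) branching process [6]. That size equals $k$ with probability $\beta_k(t)=(tk)^{k-1}e^{-tk}/k!$, and is infinite with probability $\theta(t)\le2(t-1)_+$. We use these standard facts:

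- $\beta_k(t)\le Ck^{-3/2}e^{-k(t-1)^2/4}$ for $1/2\le t\le2$;
- $\sum_kk\beta_k(t)=1/(1-t)$ for $t<1$;
- $\sum_kk\beta_k(t)=1/(t-1)+O(1)$ for $1<t\le2$.

In particular,
$$\mathbb E N_k(t)\le Cn(\varepsilon+k^{-1/2}).\tag{1}$$
Apply Markov's inequality at dyadic values of $k$ and $\tau$, and use monotonicity. This shows that whp
$$N_k(t)\le n(\varepsilon+k^{-1/2})\log^3n\quad\text{for all }k,t.\tag{2}$$
Markov's inequality also gives, whp,
$$\int_0^{t_0}\sum_v\Gamma_t(v)\,dt\le n\log^2n.\tag{3}$$
Let $\mathcal G$ be the event that (2) and (3) hold. For $k\ge\varepsilon^{-2}$, (2) implies
$$N_k(t)\le2n\varepsilon\log^3n,\qquad\sum_v\min\{\Gamma_t(v),k\}\le3n\varepsilon k\log^3n.\tag{4}$$

A *clean tree* is a tree component of $G_t$ with no path edge between two of its vertices. Equivalently, it is a tree component in which no query has been denied. A clean tree is a class.

**Lemma 1.** *Let $1/2\le t\le2$ and $\alpha\le1$. Let $w_k\ge0$ be weights that vanish for $k>\alpha\sqrt n$. Put $W=\sum w_{|B|}$, summed over clean trees $B$, and $\mu=n\sum_kw_k\beta_k(t)/k$. Then $\mathbb E(W-\mu)^2=O(\alpha^2\mu^2+\mu\max_kw_k)$.*

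*Proof.* Let $X_k$ count clean trees of size $k\le\sqrt n$. A given $k$-set contains a path edge with probability at most $k^2/n$. Cayley's formula therefore gives
$$\mathbb EX_k=\frac{n\beta_k}{k}\Big(1+O\Big(\frac{k^2}n\Big)\Big),\qquad \mathbb E\big[X_k(X_l-1_{k=l})\big]\le\frac{n^2\beta_k\beta_l}{kl}\Big(1+O\Big(\frac{(k+l)^2}n\Big)\Big).$$
Hence $\mathbb EW=\mu(1+O(\alpha^2))$ and $\mathbb EW^2\le\mu^2(1+O(\alpha^2))+O(\mu\max_kw_k)$. ∎

**Drift:** The *drift* of a process is its conditional expected rate of change. Suppose $X\ge0$ has drift at most $\varphi_tX_t+\psi_t$ between $t_0$ and a bounded stopping time $\sigma$, where $\varphi,\psi\ge0$ and $\int_{t_0}^\sigma\varphi\le C$. Multiplying by $e^{-\int\varphi}$ and applying optional stopping gives
$$\mathbb EX_T\le e^C\Big(\mathbb EX_{t_0}+\mathbb E\int_{t_0}^\sigma\psi\Big)\quad\text{for all stopping times }T\in[t_0,\sigma].\tag{5}$$
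So with probability at least $1-\eta$, $X$ stays below $1/\eta$ times the right side throughout $[t_0,\sigma]$.

## 3. LONG-RUN UTILITY

**Theorem 1.** *Let the greedy auditor receive independent, uniformly random range queries over $n-1$ static, unbounded real values. For every $\eta>0$ there is a $C$ such that, for all large $n$,*
$$\Pr\big[\,C^{-1}n^{-1/4}\le U\le Cn^{-1/4}\,\big]\ge1-\eta .$$
*Moreover, whp there are $n^{1/4+o(1)}$ final classes, and the largest has size $n^{3/4+o(1)}$.*

The intuition is as follows. Classes of sizes $a$ and $b$ are likely to conflict once $ab$ is much larger than $n$. Classes therefore stop merging with their peers at size about $\sqrt n$. Just before $G_t$ acquires a giant component, there are about $n^{1/4}$ classes of this size. They go on to divide the remaining vertices among themselves.

The difficulty is to show that none of them runs away from the others. The key observation is that conflicts hinder a larger class more than a smaller one.

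### 3.1 Conflict Probabilities

Two classes are *known to conflict* if some denied query has one end in each. A denial is *fresh* if its two classes were not already known to conflict. Let $r_t$ count the fresh denials up to time $t$. At most $r_t$ pairs of classes are known to conflict.

Let $q(A,B)$ be the probability, given $\mathcal F_t$, that distinct classes $A$ and $B$ do not conflict. They merge at rate $q(A,B)\,ab/n$. Put $R=n^{1/3}$.

**Lemma 2.** *Suppose $r_t\le R$ and $M_t\le n^{0.6}$.*

*(a) If $a,b\ge4R$, then $q(A,B)\le e^{-ab/(16n)}$.*

*(b) If $A$ and $B$ are not known to conflict, then $q(A,B)\ge e^{-4ab/n}$.*

*Proof.* Given $\mathcal F_t$, the ordering $\pi$ is uniform subject to two conditions. No current class contains a path edge. For each fresh denial, some path edge joins the two classes involved, as they were at that time.

For each such ordering, choose one such edge per fresh denial and call it a *witness*. Let $\Omega_j$ be the set of admissible orderings with exactly $j$ path edges between $A$ and $B$.

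(a) Let $\pi\in\Omega_j$ with $j\le\min(a,b)/4$. Choose $u\in A$ and $v\in B$ that lie on no witness and on no $A$–$B$ path edge. There are at least $ab/4$ choices.

Let $X$ consist of $A$, $B$, the classes of the path neighbors of $u$ and $v$, and the ends of all witnesses. Then $|X|\le6n^{0.6}+2R$. Choose consecutive vertices $u',v'$ such that they and their path neighbors lie outside $X$. There are at least $n/2$ choices.

Exchange the positions of $u$ and $u'$, and those of $v$ and $v'$. No witness or $A$–$B$ edge is destroyed, and no path edge is created inside a class. The only new $A$–$B$ edge is $uv$, so the result lies in $\Omega_{j+1}$. The original ordering can be recovered from the edge $uv$ and the vertices $u',v'$. Thus
$$(j+1)n^2\,|\Omega_{j+1}|\ge\frac{abn}{8}\,|\Omega_j| .$$
Put $x=ab/(8n)$ and $J=\lfloor\min(a,b)/4\rfloor+1$, so that $x\le J$. Then
$$\sum_j|\Omega_j|\ge|\Omega_0|\sum_{j\le J}\frac{x^j}{j!}\ge|\Omega_0|\Big(1+\frac xJ\Big)^J\ge|\Omega_0|\,e^{x/2}.$$

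(b) Let $\pi\in\Omega_{j+1}$. Choose an $A$–$B$ path edge $uv$. It is not a witness, because $A$ and $B$ are not known to conflict. Choose a second path edge that is not a witness and avoids $A\cup B$. There are at least $n/2$ choices.

Reverse the block of $\pi$ between these two edges. This replaces them by two edges, each with exactly one end in $A\cup B$, and changes no other edge. The result lies in $\Omega_j$. The original ordering can be recovered from $u$, $v$, and one bit saying which edge came first. Thus $(j+1)(n/2)|\Omega_{j+1}|\le2ab\,|\Omega_j|$, and so $|\Omega_j|\le|\Omega_0|(4ab/n)^j/j!$. Summing over $j$ proves (b). ∎

### 3.2 Comparing Large Classes

**A reference size:** We follow an imaginary class whose size $Z$ is defined for $t\ge t_0$ by
$$Z(t_0)=\sqrt n,\qquad Z'=hZ,\qquad h=\frac1n\sum_Bb^2e^{-zb},\qquad z=\frac{8Z}n .$$
The sum is over all current classes. By Lemma 2, a class smaller than $Z$ should grow at a relative rate of at least $h$. A class much larger than $Z$ should grow at a relative rate of at most $h$. Lemmas 4 and 5 make this precise. We will often use the identity $h\,dt=dZ/Z$.

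We first bound $Z$ from below. For $1+\omega\le t\le t_2$, let $h_0=\frac1n\sum b^2$, summed over clean trees of size at most $\sqrt n\,\tau^{-3/2}$. Put
$$\Xi=\int_{1+\omega}^{t_2}|h_0-1/\varepsilon|\,dt .$$

**Lemma 3.** *We have $\mathbb E\,\Xi=O(1)$, and $Z(t)\ge e^{-16-\Xi}\,\tau\sqrt n$ for all $t\in[t_0,t_2]$.*

*Proof.* Apply Lemma 1 with $\alpha=\tau^{-3/2}$ and $w_k=k^2/n$. The cutoff equals $\varepsilon^{-2}\sqrt\tau$, so
$$\mu=\varepsilon^{-1}\big(1+O(\varepsilon)+O(e^{-\sqrt\tau/8})\big).$$
Hence $\mathbb E|h_0-1/\varepsilon|=O(1+\tau^{-3/2}/\varepsilon)$. Since $dt/\varepsilon=d\tau/\tau$, the integral is $O(1)$.

The second claim is trivial for $t\le1+\omega$. For larger $t$, let $s$ be the last time in $[1+\omega,t]$ at which $Z\ge\tau\sqrt n$. On $(s,t]$, every tree counted by $h_0$ has $zb\le8\tau^{-1/2}$. So on this interval
$$h\ge\frac{1-8\tau^{-1/2}}{\varepsilon}-|h_0-1/\varepsilon| .$$
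Integrating from $s$ to $t$ gives the claim. ∎

Choose $c_0>0$ so that, with probability at least $1-\eta$, we have $\Xi\le C$ and $Z>c_0\tau\sqrt n$ throughout $[t_0,t_2]$. Let $\sigma$ be the first time in $[t_0,t_2]$ at which one of the following occurs, or $t_2$ if none does:
$$r_t>R,\qquad\max\{M_t,Z\}\ge n^{0.52},\qquad Z\le c_0\tau\sqrt n,\qquad\text{(2) fails at time }t.$$
Lemma 2 applies before $\sigma$.

**No class gets far ahead:** For a fixed integer $d\ge2$, put $f(x)=(x-512)_+^d$ and $\Phi_d=\sum_Af(a/Z)$.

**Lemma 4.** *With probability at least $1-\eta$, we have $\Phi_d\le C_dK$ throughout $[t_0,\sigma]$.*

*Proof.* In this proof, constants may depend on $d$. Initially,
$$\mathbb E\Phi_d(t_0)\le n^{1-d/2}\sum_kk^{d-1}\beta_k(t_0)\le Cn^{1-d/2}\omega^{3-2d}=CK .$$

Consider a merger of $A$ and $B$ with $a\ge b$, and put $x=a/Z$, $y=b/Z$. It leaves $\Phi_d$ unchanged unless $x>256$. In that case it increases $\Phi_d$ by at most $f'(x)y+Cx^{d-2}y^2$.

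For such a pair we have $q(A,B)\le(1+\xi)e^{-2zb}$, where $\xi=n^{-1/8}$. For $b\ge4R$ this follows from Lemma 2(a). For $b<4R$ it follows from $zb=o(\xi)$.

Multiply the increase by the merger rate and sum over $B$, using $be^{-zb}\le1/z$. The class $A$ contributes at most
$$(1+\xi)\,xf'(x)\,h+Cx^{d-1}h\,n/Z^2$$
to the drift. The growth of $Z$ contributes $-xf'(x)h$, which cancels the main term.

For $x>256$, both $xf'(x)$ and $x^{d-1}$ are at most $C(f(x)+1)$. There are at most $N_{\sqrt n}(t)/Z$ such classes. So the drift of $\Phi_d$ is at most
$$Ch\Big(\xi+\frac n{Z^2}\Big)\Phi_d+Ch\Big(\frac\xi Z+\frac n{Z^3}\Big)N_{\sqrt n}(t).$$

We now check the conditions of (5). First, $\int_{t_0}^\sigma h(\xi+n/Z^2)\le\xi\log n+1/2\le1$. Second, the term containing $\xi/Z$ has integral at most $C\xi n^{-1/2}N_{\sqrt n}(t_2)$, whose mean is $o(K)$ by (1).

For the last term, split time into the blocks $2^i\le\tau<2^{i+1}$, $i\ge0$. On block $i$, before $\sigma$, we have $Z\ge c_02^i\sqrt n$. Hence $\int hn/Z^3\le C8^{-i}n^{-1/2}$ over the block. On the same block $N_{\sqrt n}(t)\le N_{\sqrt n}(1+2^{i+1}\omega)$, which has mean at most $C2^in^{3/4}$. The sum over all blocks has mean at most $CK$, and (5) applies. ∎

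**Many classes keep up:** The next lemma limits how fast $Z$ can grow.

**Lemma 5.** *With probability $1-O(\eta)$, at every time in $[t_0,\sigma]$ there are at least $cK$ classes of size at least $cZ$.*

*Proof.* Apply Lemma 1 at time $t_0$ to count the clean trees with size in $[\alpha\sqrt n,2\alpha\sqrt n]$. Here $\mu=\Theta(\alpha^{-3/2}K)$. For a small enough constant $\alpha$, there are at least $K$ such trees with probability at least $1-\eta$.

Choose a vertex, called a *seed*, in each of $m=\rho K$ of these trees. The small constant $\rho$ is chosen last, and the constants $C$ below do not depend on it. When the classes of two live seeds merge, both seeds die. Live seeds therefore lie in distinct classes.

Put $\ell(x)=(1/x-1)_+^2$. This function is nonincreasing and continuously differentiable, and it satisfies
$$\ell''\le6x^{-4},\qquad|x\ell'(x)|\le2x^{-2},\qquad x^{-2}\le2(1+\ell(x)).$$
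Let $\Lambda=\sum(1+\ell(a/Z))$, summed over the classes of live seeds.

Fix such a class $A$ and put $x=a/Z$. If $x\ge1$, its term has no positive drift. Suppose $x<1$, and let $B\ne A$ be a class not known to conflict with $A$. By Lemma 2(b), the two merge at rate at least $(ab/n)e^{-zb/2}$.

Put $y=(b/Z)e^{-zb/2}$, which is at most $b/Z$. The merger changes $\ell$ by at most $\ell(x+y)-\ell(x)$. This quantity is nonpositive, and it is at most $\ell'(x)y+3x^{-4}y^2$. So $B$ contributes at most
$$\frac{b^2}ne^{-zb}\Big(x\ell'(x)+3x^{-3}\frac bZe^{-zb/2}\Big)\le\frac{b^2}ne^{-zb}\Big(x\ell'(x)+x^{-2}\frac{\sqrt n}{\alpha Z}\Big)$$
to the drift. Here we used $be^{-zb/2}\le1/z$ and $a\ge\alpha\sqrt n$.

The growth of $Z$ contributes $-x\ell'(x)h$. This cancels the first terms above, except for the omitted classes: $A$ itself and those known to conflict with $A$. Each omitted class leaves at most
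$$|x\ell'(x)|\,\frac{b^2e^{-zb}}n\le\frac{2x^{-2}}{z^2n}\le\frac n{a^2}\le\alpha^{-2}.$$
Over all live seeds there are at most $m+2R$ omissions. Deaths only decrease $\Lambda$. The drift of $\Lambda$ is therefore at most
$$Ch\frac{\sqrt n}Z\Lambda+C(m+R).$$
We have $\int h\sqrt n/Z\le1$ and $(m+R)(t_2-t_0)=o(m)$. By (5), $\mathbb E\Lambda_{t\wedge\sigma}\le Cm$ for every $t$. Also, with probability at least $1-\eta$, $\Lambda\le Cm$ throughout $[t_0,\sigma]$.

It remains to count deaths. By Lemma 2(a), two live classes merge at rate at most
$$\frac{ab}ne^{-ab/(16n)}\le\frac{Cn}{ab}\le Cn(a^{-2}+b^{-2}).$$
The total death rate is thus at most $Cm\Lambda n/Z^2\le Cm\Lambda\tau^{-2}$. Since $\int_{t_0}^{t_2}\tau^{-2}dt\le3\omega$, the expected number of deaths is at most $Cm^2\omega=C\rho m$.

For small $\rho$, at least $m/2$ seeds stay alive with probability at least $1-\eta$. Since $\Lambda\le Cm$, at any time at least $m/4$ of them have $\ell(a/Z)\le4C$. These have $a\ge cZ$. ∎

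**The stopping time is harmless:** Put $\bar M(t)=n^{3/4+\gamma/4}\varepsilon(t)$.

**Lemma 6.** *With probability $1-O(\eta)$, none of the stopping conditions occurs in $[t_0,t_2]$, we have $M_t\le n^{\gamma/10}Z$ on this interval, and $M_t\le\bar M(t)/2$ for all $t\le t_2$.*

*Proof.* Work on $\mathcal G$, on the event defining $c_0$, and on the events of Lemmas 4 and 5.

For $t\le\sigma$, Lemma 5 and (2) give $c^2KZ\le N_{c\sqrt n}(t)\le Cn\varepsilon\log^3n$. Hence $Z\le Cn^{3/4}\varepsilon\log^3n$. Lemma 4 with $d\ge3/\gamma$ gives $M_t\le n^{\gamma/10}Z$. So $M_t$ and $Z$ are below $n^{0.515}$, and $M_t\le\bar M(t)/2$. The last bound extends to $t<t_0$ by monotonicity.

It remains to bound $r_\sigma$. A query $\{u,v\}$ can be denied only if the components of $u$ and $v$ in $G_t$ coincide or are joined by a path edge. For $t\le t_0$, branching process domination bounds this probability by $Cn^{-1}(1-t)^{-2}$. For the second case, explore the two components in turn, and note that a given pair is a path edge with probability $2/n$. Hence $\mathbb Er_{t_0}\le CK$.

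Between $t_0$ and $\sigma$, Lemma 2(b) and (4) bound the rate of fresh denials by
$$\sum_{\{A,B\}}\frac{ab}n\cdot\frac{4ab}n\le2\Big(\frac1n\sum_Aa^2\Big)^2\le2\big(3\varepsilon n^{0.52}\log^3n\big)^2\le n^{0.56+o(1)}.$$
The interval has length at most $2n^{-0.24}$. So $\mathbb Er_\sigma\le n^{0.32+o(1)}=o(R)$, and whp $r_\sigma\le R$. ∎

### 3.3 Separating Small and Large Classes

For $t\ge t_1$, put
$$k^-=\varepsilon^{-2}\log^2n,\qquad k^+=\varepsilon^{-2}n^{2\gamma/3}.$$
A class is *small* if its size is below $k^-$, and *large* if its size is above $k^+$. We say that *the cap holds up to $t$* if $M_s\le\bar M(s)$ for all $s\le t$.

**Lemma 7.** *Whp the following holds. For every $t\in[t_1,t_3]$ such that the cap holds up to $t$, every class at time $t$ is small or large. If the cap holds up to $t_3$, then every class at time $t_3$ is large.*

*Proof.* Fix $t\in[t_1,t_3]$ and a set $S$ of size $k\le2k^+$. Note that $k\bar M(t)/n\le2n^{-\gamma/12}$.

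Condition on $\pi$ and on the queries that avoid $S$. Run the auditor on these queries alone, and let $\Gamma'_s(w)$ be the component sizes in the graph they form. Let $\partial S$ be the set of path neighbors of $S$ outside $S$. Let $D_s$ be the union of the classes of this auxiliary run that meet $\partial S$ at time $s$.

Suppose $S$ is a class of the real run at time $t$. Then:

- the queries inside $S$ connect it;
- outside $S$, the two runs agree up to time $t$;
- no query at a time $s\le t$ joined $S$ to a vertex outside $S\cup D_s$, because such a query would have been answered.

If the cap also holds up to $t$, then $|D_s|\le\sum_{w\in\partial S}\min\{\Gamma'_s(w),\bar M(s)\}$. The queries inside $S$ and those leaving $S$ are independent of each other and of the conditioning. So the conditional probability that $S$ is a class and the cap holds is at most
$$k^{k-2}\Big(\frac tn\Big)^{k-1}\exp\Big(-\frac{tk(n-k)}n+\sum_{w\in\partial S}y(w)\Big),\qquad y(w)=\frac kn\int_0^t\min\{\Gamma'_s(w),\bar M(s)\}\,ds .$$

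Each $y(w)$ is at most $tk\bar M(t)/n\le1$. The event $\mathcal G$ implies (3) and (4) for $\Gamma'$, so we may restrict to outcomes where they hold. Since $(t-1)\varepsilon\bar M(t)\ge1$, the average $\bar y$ of $y$ over $V\setminus S$ then satisfies
$$\bar y\le C\frac kn\big(\log^2n+(t-1)\varepsilon\bar M(t)\log^3n\big)=o((t-1)\varepsilon).$$

Now average over $\pi$, of which $y$ is independent. Given its size, which is at most $2k$, the set $\partial S$ is a uniformly random subset of $V\setminus S$. Maclaurin's inequality gives
$$\mathbb E\prod_{w\in\partial S}e^{y(w)}\le(1+2\bar y)^{2k}\le e^{4k\bar y}.$$
Also $tk/n=o((t-1)\varepsilon)$. Summing over $S$, we obtain
$$\mathbb E\big[\#\{\text{classes of size }k\text{ at time }t\};\ \mathcal G,\ \text{cap up to }t\big]\le\frac{n\beta_k(t)}k\,e^{o(k(t-1)\varepsilon)},\tag{6}$$
uniformly in $k\le2k^+$ and $t\in[t_1,t_3]$.

Since $t-1-\log t\ge(t-1)\varepsilon/4$, the right side of (6) is at most $ne^{-k(t-1)\varepsilon/5}$. This is $e^{-\Omega(\log^2n)}$ when $k\ge k^-/2$. At time $t_3$ the same bound holds for every $k\ge1$.

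Take a union bound over a grid of mesh at most $n^{-4}$ that includes $t_1$ and $t_3$. Whp no cell of the grid contains two queries. Then every time $t$ has an adjacent grid point with no query in between. The classes there are the same, and the cap holds there if it holds up to $t$. The thresholds $k^\pm$ differ by less than a factor 2. ∎

While the conclusion of Lemma 7 holds, *no new large class is created*. Two small classes cannot merge into a large one, since $2k^-<k^+$. A small class cannot become large through the movement of the thresholds, since they move continuously. Thus every large class contains a class that was large at $t_1$. By (4), the number of large classes is at most
$$N_{k^+}(t_1)/k^+(t_1)\le n^{1/4+3\gamma}.\tag{7}$$

**Lemma 8.** *With probability $1-O(\eta)$, the large classes at time $t_2$ all have size at least $\sqrt n\log n$, and they conflict pairwise.*

*Proof.* Follow a class that is large at $t_1$, so that its size satisfies $a\ge n^{1/2-4\gamma/3}$. Stop at $\sigma$, or when $a$ reaches $\sqrt n\log n$.

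Each clean tree $B$ counted by $h_0$ has $b\le n^{1/2-3\gamma/2}$. Hence $b=o(a)$ and $ab=o(n)$. No denied query touches $B$, so by Lemma 2(b) it is absorbed at rate $(1-o(1))ab/n$. With $d=1000$, the drift of $a^{-d}$ is therefore at most $-(d/2)h_0a^{-d}$. Thus
$$a^{-d}\exp\Big(\frac d2\int_{t_1}^th_0\Big)$$
is a supermartingale up to the stopping time.

When $\Xi\le C$, we have $\int_{t_1}^{t_2}h_0\ge(0.01-\gamma)\log n-C$. By Markov's inequality, the probability that $\sigma=t_2$, $\Xi\le C$ and $a(t_2)<\sqrt n\log n$ is at most
$$C\big(n^{4\gamma/3-(0.01-\gamma)/2}\log n\big)^d\le n^{-2}.$$
A union bound, with Lemmas 6 and 7, proves the first claim.

Now apply Lemma 2(a) at time $t_2$. Two classes of this size fail to conflict with probability at most $e^{-(\log^2n)/16}$. Another union bound proves the second claim. ∎

### 3.4 The Final Shares

Let $A_1,A_2,\dots$ be the large classes at time $t_2$, followed as they grow. Let $g=\sum_ia_i$, and call $p_i=a_i/g$ the *share* of $A_i$. We claim that, with probability $1-O(\eta)$, at time $t_2$
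$$\sum_ip_i^2\le\frac CK,\qquad\max_ip_i\le\frac{Cn^{\gamma/10}}K,\qquad\text{some }cK\text{ classes have total share at least }c.\tag{8}$$

The $cK$ classes of Lemma 5 are large, so $g\ge cKZ$. With Lemma 6 this gives the second assertion.

If $a>1024Z$, then $a\le2(a-512Z)$. Lemma 4 with $d=2$ therefore gives $\sum_ia_i^2\le1024Zg+CKZ^2$. Dividing by $g^2$ gives the first assertion.

Finally, (1) and Markov's inequality give $g\le Cn\varepsilon$ with probability at least $1-\eta$. Since $Z\ge c_0n^{3/4}\varepsilon$, we get $g\le CKZ$. This gives the third assertion.

It remains to show that the shares hardly move after $t_2$.

**Lemma 9.** *With probability $1-O(\eta)$, the cap holds up to $t_3$, and $p_i(t)\le(1+1/\log n)\,p_i(t_2)$ for all $i$ and all $t\in[t_2,t_3]$.*

*Proof.* We now add $\pi$ to the filtration. Start from a state at $t_2$ that satisfies Lemma 6, Lemma 8 and (8). Let $\sigma'$ be the first time at which a share violates the claimed bound, or $M_t>\bar M(t)/2$, or some class is neither small nor large. If none of these occurs, let $\sigma'=t_3$.

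Before $\sigma'$, shares change only when a large class absorbs a small class $B$. Let $g_B$ be the total size of the large classes that conflict with $B$. Then $A_i$ absorbs $B$ at rate at most $a_ib/n$. The other large classes absorb $B$ at total rate at least $(g-a_i-g_B)b/n$.

Put $\lambda=\log^3n$. Since $b/a_i\le n^{-0.02}\log n$, we have $\lambda b/a_i=o(1)$. Absorption by $A_i$ increases $p_i^\lambda$ by the factor
$$1+\lambda b/a_i-\lambda b/g+O(\lambda^2b^2/a_i^2).$$
Absorption by another class decreases it by the factor $1-\lambda b/g+O(\lambda^2b^2/g^2)$. The first-order terms cancel, except for the one involving $g_B$. So the drift of $p_i^\lambda$ is at most $\varphi_tp_i^\lambda$, where
$$\varphi_t=\sum_{B\text{ small}}\frac{b^2}n\Big(\lambda\frac{g_B}g+C\lambda^2n^{-0.02}\log n\Big).$$

We show that whp $\int_{t_2}^{\sigma'}\varphi_t\,dt=o(1)$. On $\mathcal G$, (4) gives $\sum_{B\text{ small}}b^2/n\le3\varepsilon^{-1}\log^5n$. The integral of this bound over $[t_2,t_3]$ is polylogarithmic. So the second term of $\varphi_t$ contributes $o(1)$.

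For the first term, $g_B/g$ is at most the largest share times the number of path edges from $B$ to large classes. Hence
$$\sum_{B\text{ small}}b^2\frac{g_B}g\le Cn^{-1/4+\gamma/10}\,Y_t,\qquad Y_t=\sum_{(w,u)}\min\{\Gamma_t(w),k^-\}^2\,1[\Gamma_t(u)\ge k^-],$$
where $(w,u)$ runs over path edges in both orientations.

The graph $G_t$ is independent of $\pi$, and a given pair is a path edge with probability $2/n$. On $\mathcal G$, (4) therefore gives
$$\mathbb E[Y_t\mid\text{queries}]\le\frac2n\cdot3n\varepsilon(k^-)^2\log^3n\cdot2n\varepsilon\log^3n=12\,n\varepsilon^{-2}\log^{10}n .$$
By Markov's inequality, whp $\int_{t_2}^{t_3}Y_t/n\,dt\le n^{0.24+o(1)}$. So the first term of $\varphi_t$ contributes at most $n^{-0.01+\gamma/10+o(1)}=o(1)$.

The process $p_i^\lambda e^{-\int\varphi}$ is a nonnegative supermartingale up to $\sigma'$. If $p_i$ violates its bound while $\int\varphi\le1$, this process has grown by a factor of at least $e^{-1}(1+1/\log n)^\lambda=e^{\Omega(\log^2n)}$. By the maximal inequality and a union bound over $i$, whp no share violates its bound up to and including $\sigma'$.

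A merger at most doubles $M_t$, so the cap holds up to and including $\sigma'$. By Lemma 7, every class at $\sigma'$ is therefore small or large. Finally, (4) and the bound on the shares give
$$M_{\sigma'}\le Cn^{-1/4+\gamma/10}\cdot2n\varepsilon\log^3n<\bar M(\sigma')/2 .$$
None of the three stopping conditions occurs, so $\sigma'=t_3$. ∎

*Proof of Theorem 1.* With probability $1-O(\eta)$, all the events above hold. At time $t_3$ every class is one of the $A_i$, and these conflict pairwise. So they are the final classes, $g=n$, and
$$U=\sum_ip_i(t_3)^2+O(1/n).$$
The upper bound on $U$ follows from (8) and Lemma 9.

The shares always sum to 1, and each grows by a factor of at most $1+o(1)$. Hence the $cK$ classes in (8) keep a total share of at least $c-o(1)$. The Cauchy–Schwarz inequality gives $U\ge c/K$. Rescaling $\eta$ proves the first claim.

By (7) and the cap, there are at most $n^{1/4+3\gamma}$ final classes, each of size at most $n^{3/4+\gamma/4}$. These events do not involve $\eta$, so they hold whp. The class sizes sum to $n$, so each upper bound gives a lower bound for the other quantity. Since $\gamma$ is arbitrarily small, the second claim follows. ∎

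## 4. THE ONSET OF DENIALS

We keep the model of Theorem 1, and now look at the first $O(n)$ queries. Let $T_{\rm denial}$ be the index of the first denied query. For sums over random subsets, the experiments of [10] show a sharp threshold. For ranges, the first denial is not concentrated.

**Theorem 2.** *For fixed $0<t<1$, $\Pr[T_{\rm denial}>tn/2]\to e^{-t/(1-t)}$. Moreover,*
$$\frac{\mathbb E\,T_{\rm denial}}n\to\frac12\int_0^1e^{-t/(1-t)}dt\approx0.2018 .$$

*Proof.* There is no denial among the first $tn/2$ queries exactly when no component of their graph contains a path edge. Whp these components have size $O(\log n)$ [6]. The average size of the component of a vertex tends in probability to $1/(1-t)$ [5].

Condition on such a graph, and let $X$ count the path edges inside components. In the $j$th factorial moment of $X$, tuples of vertex-disjoint path edges contribute $(t/(1-t))^j+o(1)$. The other tuples form at most $j-1$ runs along the path, and they contribute $O(n^{j-1}(\log n/n)^j)=o(1)$. So $X$ is asymptotically Poisson with mean $t/(1-t)$, which proves the first claim.

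By monotonicity, the limiting probability is $0$ for $t\ge1$. Each query asks for a single value with probability $2/n$, and is then denied. So $\Pr[T_{\rm denial}>m]\le e^{-2m/n}$, and dominated convergence gives the mean. ∎

**Theorem 3.** *For fixed $t>0$, the fraction of ranges that would be denied after $tn/2$ queries tends to $\theta(t)^2$ in probability.*

*Proof.* This fraction never decreases, and $\theta$ is continuous and vanishes on $[0,1]$. It therefore suffices to prove the claim at each fixed Poisson time $t>1$. By Section 3, whp the cap holds up to $t$, every class is small or large, and the large classes conflict pairwise.

Let $L$ be the number of vertices in small classes. Whp $(1-\theta+o(1))n$ vertices lie outside the giant component of $G_t$, in components of size $O(\log n)$ [6]. Thus whp $L\ge(1-\theta-o(1))n$.

In the other direction, $\beta_k(t)$ decays exponentially in $k$ and sums to $1-\theta$. So (6) bounds the mean of $L$, on an event of probability $1-o(1)$, by $(1-\theta+o(1))n$. Hence $L/n\to1-\theta$ in probability.

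Since $M_t=o(n)$, pairs in distinct large classes form a fraction $\theta^2+o(1)$ of all pairs. All of these are denied. A vertex in a small class belongs to at most $2k^-M_t=o(n)$ denied pairs, because its class conflicts with at most $2k^-$ others. ∎

## 5. DISCUSSION AND FUTURE WORK

For random ranges, the time to first denial is a poor guide to utility. The auditor starts denying after about $0.2n$ queries, yet its denial probability remains $o(1)$ until about $n/2$ queries. The order of its long-run utility is then fixed in a short window around query $n/2$, in which about $n^{1/4}$ classes become permanently incompatible.

Our bounds leave the constant undetermined. We expect $n^{1/4}U$ to converge, and the number of final classes to be of order exactly $n^{1/4}$. We have proved neither.

One could also protect only $m$ of the values. Repeating the intuition behind Theorem 1 suggests a utility of about $\min\{1,n^{1/2}m^{-3/4}\}$, so that greedy auditing would be nearly free for $m\ll n^{2/3}$. This is only a conjecture.

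Finally, our proofs use the full symmetry of the workload. They do not cover ranges of restricted length, which were used in the experiments of [10]. Nor do they cover higher-dimensional ranges or databases with updates.
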